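# A Second-Moment Proof of the Regret Bound for Online Clustering of Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $O(d\sqrt{mKT}\ln T)$ regret theorem of Li and Zhang for CLUB-cascade, with the same algorithm, parameters and leading constant. Its only probabilistic tools are the orthogonality of martingale differences and Markov's inequality. We read the $O$-notation as the theorem's last inequality requires, with $T$ growing and the other parameters fixed. A counterexample shows that the version with an absolute constant at every horizon is false. We also prove that a one-line change to the algorithm restores that version.

## 1. Introduction

A recommender that shows a ranked list learns only about the part of the list that the user reads. In the *cascade model* (Craswell et al. 2008), this part ends at the first click. When users fall into a few unknown groups of equal taste, the recommender can also try to pool their feedback. The algorithm CLUB-cascade (Li and Zhang 2018) does so by pruning a graph on the users. Its regret bound is $O(d\sqrt{mKT}\ln T)$, for dimension $d$, $m$ clusters, lists of length $K$ and $T$ rounds.

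The original proof argues that the graph recovers the clusters exactly, and then analyzes one optimistic linear bandit per cluster. It uses a self-normalized inequality, the matrix Freedman inequality with peeling, Bernstein's inequality, a cascade regret decomposition and an elliptical potential lemma.

In this paper, we prove the theorem without these tools and without exact recovery. It is enough that no component mixes two clusters, and this can be read off the estimates of the current round. We can therefore treat each round separately. A second-moment bound gives failure probability $O(1/t)$ in round $t$, which costs $O(\ln T)$ in total.

We first review related work and the setting, and then state and discuss the results. Appendix A contains the whole proof of the main theorem. The other appendices concern what can be said at every finite horizon.

## 2. Related Work

The work (Kveton et al. 2015) introduced cascading bandits, and (Gentile, Li, and Zappella 2014) introduced online clustering of bandits. The latter gives a practical radius for deleting edges, but proves its theorem for a different, theoretical radius. CLUB-cascade uses the practical one.

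Later work treats non-uniform users (Li et al. 2019), federated agents (Yang et al. 2024), and weaker item assumptions through forced exploration (Li et al. 2025). These papers change the algorithm, and their analyses again pass through exact recovery and confidence ellipsoids. We know of no simpler published proof for CLUB-cascade itself.

Our main proof is closest to the analysis of greedy algorithms under diverse contexts (Kannan et al. 2018; Bastani, Bayati, and Khosravi 2021). From it we take the idea of bounding regret by the Euclidean estimation error, and that error by the smallest eigenvalue of the Gram matrix. What we add is the round-by-round second-moment treatment of the graph, which allows true clusters to be split arbitrarily.

## 3. Problem Setup

There are $u$ users. In round $t$, user $i_t$ arrives with a finite set $D_t$ of at least $K$ items. Each item has a feature vector in the unit ball of $\mathbb R^d$, and different items may have the same vector. The agent shows a list $X_t=(x_{t,1},\dots,x_{t,K})$ of distinct items.

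Item $x$ attracts the user with probability $p_t(x)=\theta_{i_t}^\top x\in[0,1]$, independently of the other items, where $\|\theta_i\|\le1$. Let $y_{t,k}$ indicate that $x_{t,k}$ is attractive. Let $K_t$ be the first attractive position, or $K$ if there is none. The agent observes $y_{t,k}$ for $k\le K_t$. Define

$$f(X,w)=1-\prod_{x\in X}(1-w(x)),\qquad R_t=\max_X f(X,p_t)-f(X_t,p_t),\qquad R(T)=\mathbb E\sum_{t=1}^TR_t .$$

We write $\mathbb E_t$ for expectation given the first $t-1$ rounds. The assumptions are those of (Li and Zhang 2018).

**Cluster regularity.** The users form $m$ clusters, on each of which $\theta_i$ is constant. Vectors of different clusters are at distance at least $\gamma\in(0,2]$.

**User uniformness.** The user $i_t$ is uniform and independent of the past.

**Item regularity.** As in (Gentile, Li, and Zappella 2014), the size $|D_t|$ may depend on the past and on $i_t$. Given these and the size, the items are independent copies of a fixed random vector $x$. The matrix $\Sigma=\mathbb E[xx^\top]$ has smallest eigenvalue $\lambda_x\in(0,1]$. For each unit vector $v$, the variable $\xi=(v^\top x)^2$ satisfies

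$$\mathbb P(|\xi-\mathbb E\xi|\ge a)\le2e^{-a^2/(2\sigma^2)}\quad\text{for all }a>0,\qquad \sigma^2\le\frac{\lambda_x^2}{8\ln(4|D_t|)}.$$

Taking $a=\lambda_x/2$ gives $\mathbb P(\xi\le\lambda_x/2)\le1/(2|D_t|)$. So with probability at least $1/2$, every item has $\xi>\lambda_x/2$. Hence

$$\mathbb E_t\Big[\min_{x\in D_t}(v^\top x)^2\,\Big|\,i_t\Big]\ge\frac{\lambda_x}4\qquad\text{for every unit vector }v. \tag{1}$$

This is Claim 1 of (Gentile, Li, and Zappella 2014). Our upper bounds use item regularity only through (1).

## 4. Algorithm and Results

### Notations

Let $T_{i,t}$ be the number of pairs $(x,y)$ observed from user $i$ in the first $t$ rounds. Summing over these pairs, put

$$S_{i,t}=\sum xx^\top,\qquad b_{i,t}=\sum yx,\qquad W_{i,t}=b_{i,t}-S_{i,t}\theta_i .$$

For a set $V$ of users, put

$$M_{V,t}=\lambda I+\sum_{i\in V}S_{i,t},\qquad\hat\theta_{V,t}=M_{V,t}^{-1}\sum_{i\in V}b_{i,t}.$$

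We write $i$ for $\{i\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. Call $V$ *pure* if all its users have the same vector $\theta$. In that case

$$\hat\theta_{V,t}-\theta=M_{V,t}^{-1}\Big(\sum_{i\in V}W_{i,t}-\lambda\theta\Big). \tag{2}$$

### Algorithm

The parameters are

$$\lambda\ge K,\qquad\alpha=\sqrt{32d/\lambda_x},\qquad\beta=\sqrt{d\ln\Big(1+\frac T{\lambda d}\Big)+2\ln(4mT)}+\sqrt\lambda ,$$

and the radius of user $i$ is

$$r_{i,t}=\alpha\sqrt{\frac{1+\ln(1+T_{i,t})}{1+T_{i,t}}}. \tag{3}$$

**CLUB-cascade.** Let $G_0$ be the complete graph on the users. In round $t=1,\dots,T$:

1. Let $V$ be the component of $i_t$ in $G_{t-1}$.
2. Show $K$ items with the largest values of $U_t(x)=\min\{\hat\theta_{V,t-1}^\top x+\beta\|x\|_{M_{V,t-1}^{-1}},\,1\}$, breaking ties arbitrarily.
3. Update the statistics of $i_t$.
4. Obtain $G_t$ by deleting each edge $(i_t,\ell)$ with $\|\hat\theta_{i_t,t}-\hat\theta_{\ell,t}\|\ge r_{i_t,t}+r_{\ell,t}$.

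If users $i$ and $\ell$ have both been served by round $t$, then

$$\|\hat\theta_{i,t}-\hat\theta_{\ell,t}\|\ge r_{i,t}+r_{\ell,t}\quad\Longrightarrow\quad(i,\ell)\notin G_t. \tag{4}$$

Indeed, the edge, if still present, was tested at the latest visit of either user, and these quantities have not changed since.

The next lemma contains all the probability that the main proof needs.

**Lemma 1.** *Let $s_t=\lambda_xt/(8u)$. For every user $i$ and every $1\le t\le T$,*

$$\mathbb E\|W_{i,t}\|^2\le\frac tu,\qquad\mathbb P\big(\lambda_{\min}(S_{i,t})<s_t\big)\le\frac{t}{u s_t^2}.$$

### Analysis

Write

$$L=\ln\Big(1+\frac{KT}{\lambda d}\Big),\qquad A(T)=2\beta\sqrt{2dmKTL},\qquad H=\frac{\lambda+\ln(1+KT)}{\gamma^2\lambda_x^2}.$$

The quantity $A(T)$ is the leading term in Theorem 2 of (Li and Zhang 2018), and (6) below is the conclusion of that theorem.

**Theorem 2.** *Under the assumptions of Section 3, CLUB-cascade satisfies, for every $T$,*

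$$R(T)\le32K\Big(\frac\beta{\sqrt{\lambda_x}}+\frac1{\lambda_x}\Big)\sqrt{uT}+10^4u^2H. \tag{5}$$

*Hence $R(T)\le A(T)$ whenever $L\ge Cu$, where $C$ depends only on $d,K,\gamma,\lambda_x$. In particular, as $T$ grows,*

$$R(T)\le A(T)+O\Big(u\Big(\frac d{\gamma^2\lambda_x}+\frac1{\lambda_x^2}\Big)\ln T\Big)\le O\big(d\sqrt{mKT}\ln T\big). \tag{6}$$

**Proof sketch.** Fix a round $t$ after a logarithmic initial period. By Lemma 1, with probability $1-O(1/t)$ all estimation errors and radii are at most $\gamma/4$. Then every component is pure, by (4). In a pure component of any size, $U_t$ is typically within $O(\beta/\sqrt t)$ of $p_t$ on all items. Summing over $t$ gives (5). The full proof is in Appendix A. $\Box$

### Extension to All Horizons

The bound (5) contains $\sqrt u$ where $A(T)$ contains $\sqrt{mL}$. Obtaining $A(T)$ at every horizon requires that true clusters stay connected. The next theorem isolates this requirement.

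**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $T\ge2$.*

*(a) If (3) is replaced by $r_{i,t}=\beta/\sqrt{\lambda_{\min}(M_{i,t})}$, then*

$$R(T)\le A(T)+C\,\frac{u(\lambda+d\ln T)}{\gamma^2\lambda_x}.$$

*(b) With the radius (3), the same bound holds after adding $\pi T$. Here $\pi$ is the probability that some edge inside a true cluster is deleted.*

The last lemma of the original proof assumes that $\lambda$ is at most of order $d\ln T$. In that range, part (a) is the first inequality of (6) with an absolute constant and without the term $1/\lambda_x^2$. The radius in (a) is modelled on the theoretical radius of (Gentile, Li, and Zappella 2014), with the eigenvalue itself in place of their lower bound for it.

### Discussions

**The meaning of the $O$-notation.** The last inequality of (6) drops $u,\gamma,\lambda_x$ and $\lambda$, so it can only concern growing $T$ with these fixed. One might hope that the first inequality holds for all $T$ with an absolute constant. We do not prove this, because it is false.

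**Proposition 4.** *Let $n$ be large, $u=n^4$, $\lambda=n^3$ and $T\ge e^\lambda$. There is an instance satisfying Section 3, with $d=K=m=1$, $\gamma=2$ and $\lambda_x\ge0.99$, on which CLUB-cascade with uniformly random tie-breaking has*

$$R(T)\ge\tfrac1{20}\sqrt{uT\ln T}.$$

On these instances, $A(T)$ plus any fixed multiple of $u\ln T$ is $O(\sqrt T\ln T)$. The uniform inequality therefore fails for $u^{3/4}\le\ln T\le cu$, with a small absolute $c>0$. So the factor $\sqrt u$ in (5) and the condition $L\ge Cu$ are both of the right order in $u$.

The original argument takes the deletion of an edge as evidence that its endpoints lie in different clusters. This amounts to assuming $\pi=O(1/T)$, which is not established there. In the example, $\pi$ tends to $1$.

The example uses a growing $\lambda$ and set sizes that depend on the user, both of which the model allows. If these are excluded, we do not know whether the term $\pi T$ can be dropped.

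**Item regularity.** The work (Li et al. 2025) doubts that natural distributions satisfy this assumption. In fact, it forces $d=1$. Integrating the tail gives $\operatorname{Var}\xi\le4\sigma^2<\lambda_x^2/2$, so

$$\mathbb E(v^\top x)^4<\tfrac32(v^\top\Sigma v)^2\qquad\text{for all }v\ne0.$$

Suppose $d\ge2$, and take $v_1,v_2$ orthonormal with respect to $\Sigma$. Averaging over $v=v_1\cos\phi+v_2\sin\phi$ gives

$$\tfrac38\,\mathbb E\big[((v_1^\top x)^2+(v_2^\top x)^2)^2\big]<\tfrac32 .$$

By Jensen's inequality the left side is at least $3/2$, a contradiction.

Our proofs make no use of this degeneracy. They need only (1), which can hold in every dimension. For example, suppose $|D_t|\le N$ and the item law gives no mass to any proper subspace. Then $\mathbb E\min_{k\le N}(v^\top x_k)^2$ is continuous and positive on the unit sphere. So (1), and with it Theorems 2 and 3, holds with a suitable positive constant in place of $\lambda_x$.

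## 5. Conclusions

The regret theorem for CLUB-cascade follows from two second-moment estimates, because purity of the components is enough and can be checked one round at a time. Exact recovery matters only for a bound that is uniform over horizons. The original radius does not always give such a bound, while a radius based on the smallest eigenvalue does.

## A. Proof of Theorem 2

**Proof of Lemma 1.** The vector $W_{i,t}$ is the sum, over $\tau\le t$ and $k\le K$, of

$$\mathbf 1\{i_\tau=i,\ k\le K_\tau\}\,\big(y_{\tau,k}-p_\tau(x_{\tau,k})\big)\,x_{\tau,k}.$$

The indicator and the item are determined before $y_{\tau,k}$ is revealed. So these terms are martingale differences in lexicographic order, and their second moments add. A Bernoulli variable has variance at most its mean. Hence $\mathbb E\|W_{i,t}\|^2$ is at most the expected number of clicks by user $i$. There is at most one click per visit, so this is at most $t/u$.

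Next let $Z_\tau=\mathbf 1\{i_\tau=i\}\,x_{\tau,1}x_{\tau,1}^\top$ and $N=\sum_{\tau\le t}(Z_\tau-\mathbb E_\tau Z_\tau)$. The first item is always observed, so $S_{i,t}\succeq\sum_{\tau\le t}Z_\tau$. By (1), $\mathbb E_\tau Z_\tau\succeq\frac{\lambda_x}{4u}I$. Therefore

$$\lambda_{\min}(S_{i,t})\ge2s_t-\|N\|_F,$$

where $\|\cdot\|_F$ is the Frobenius norm. Second moments add again, so $\mathbb E\|N\|_F^2\le\sum_{\tau\le t}\mathbb E\|Z_\tau\|_F^2\le t/u$. Markov's inequality finishes the proof. $\Box$

Now let $t_0=\lceil4096uH\rceil$ and fix $t$ with $t_0\le t<T$. We bound $\mathbb ER_{t+1}$, dropping the index $t$ from the statistics. Note that

$$s:=s_t\ge\frac{512(\lambda+\ln(1+KT))}{\gamma^2\lambda_x}. \tag{7}$$

Let $\mathcal E$ be the event that $S_i\succeq sI$ and $\|W_i\|\le\gamma s/8$ for every user $i$. By Lemma 1, Markov's inequality and $\gamma\le2$,

$$\mathbb P(\mathcal E^c)\le\frac t{s^2}\Big(1+\frac{64}{\gamma^2}\Big)\le\frac{4352\,u^2}{\gamma^2\lambda_x^2\,t}. \tag{8}$$

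On $\mathcal E$ we have $M_V\succeq(\lambda+|V|s)I$ for every $V$. So (2) gives, simultaneously for all nonempty pure sets $V$,

$$\|\hat\theta_V-\theta\|\le\frac1{|V|s}\sum_{i\in V}\|W_i\|+\frac\lambda{\lambda+s}. \tag{9}$$

**On $\mathcal E$, every component of $G_t$ is pure.** By (9) and (7),

$$\|\hat\theta_i-\theta_i\|\le\gamma/8+\lambda/s\le\gamma/4 .$$

Also $ds\le\operatorname{tr}S_i\le T_{i,t}\le KT$. So every user has been served, and by (7) and $\lambda\ge1$,

$$r_i^2\le\frac{32d}{\lambda_x}\cdot\frac{1+\ln(1+KT)}{ds}\le\frac{\gamma^2}{16}.$$

Users $i,\ell$ in different clusters thus have $\|\hat\theta_i-\hat\theta_\ell\|\ge\gamma/2\ge r_i+r_\ell$. By (4), they are not adjacent.

**The regret of one round.** Suppose that $\mathcal E$ holds and $i_{t+1}$ lies in the component $V$. The bonus $\beta\|x\|_{M_V^{-1}}$ is at most $\beta/\sqrt s$, and $\lambda/(\lambda+s)\le\sqrt{\lambda/s}\le\beta/\sqrt s$. Truncation at $1$ cannot move a number away from a probability. So (9) gives, for every item $x$,

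$$|U_{t+1}(x)-p_{t+1}(x)|\le\Delta_V:=\frac1{|V|s}\sum_{i\in V}\|W_i\|+\frac{2\beta}{\sqrt s}.$$

Fix an optimal list. Pair each of its items $x^*$ that is not shown with a different shown item $x$ outside it. Then $U_{t+1}(x^*)\le U_{t+1}(x)$, so $p_{t+1}(x^*)\le p_{t+1}(x)+2\Delta_V$. The reward $f$ is symmetric in the $K$ probabilities, with partial derivatives in $[0,1]$. Hence $R_{t+1}\le2K\Delta_V$.

Given the past, $i_{t+1}$ lies in $V$ with probability $|V|/u$. The weighted average

$$\sum_V\frac{|V|}u\Delta_V=\frac1{us}\sum_{i}\|W_i\|+\frac{2\beta}{\sqrt s}$$

does not depend on the partition into components. Since $\mathbb E\|W_i\|\le\sqrt{t/u}$ by Lemma 1,

$$\mathbb E[R_{t+1}\mathbf 1_{\mathcal E}]\le2K\Big(\frac{\sqrt{t/u}}s+\frac{2\beta}{\sqrt s}\Big)\le16K\Big(\frac1{\lambda_x}+\frac\beta{\sqrt{\lambda_x}}\Big)\sqrt{\frac ut}. \tag{10}$$

**Summation.** The terms (10) add up to at most the first term of (5). Each round has regret at most $1$. So the first $t_0$ rounds cost at most $4100uH$, as $H\ge1/4$, and the failures (8) cost at most $4352u^2H$. This proves (5).

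It remains to compare (5) with $A(T)$. Here implied constants depend only on $d,K,\gamma,\lambda_x$. The first term of (5) is $O(\sqrt{u/L})\,A(T)$. For the second, suppose $L\ge u$. From $KT=\lambda d(e^L-1)$ and $\beta\ge\sqrt\lambda$ we get

$$u^2H=O(\lambda L^3),\qquad A(T)\ge\lambda\sqrt{e^L-1}.$$

Both terms are therefore at most $A(T)/2$ once $L\ge Cu$ with $C$ large. Finally, $A(T)=O(d\sqrt{mKT}\ln T)$ as $T$ grows, which gives (6). $\Box$

## B. Proof of Theorem 3

This proof keeps the outline of (Li and Zhang 2018), with Lemma 6 in place of its eigenvalue and arrival estimates. We treat both radii together, and define $\pi$ in the same way for both.

**Short horizons.** If $T<u$, the claim follows from $R(T)\le T$. Put $z=T/(\lambda d)$. If $z\le K$, then

$$A(T)^2\ge8\lambda dKTL\ge8T^2\,\frac Kz\ln\Big(1+\frac zK\Big)\ge T^2,$$

and the claim follows again. So assume $T\ge u$ and $z>K$. Then $m,d,K\le T$ and $L\le2\ln(1+z)$.

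**Recovering the clusters.** Apply Lemma 5 with $\delta=T^{-4}$ to each singleton and each true cluster. With probability at least $1-2T^{-3}$, all these sets $V$ satisfy

$$\|\hat\theta_{V,t}-\theta\|_{M_{V,t}}<\sqrt\lambda+\tfrac12\sqrt{dL+8\ln T}\le\beta\qquad\text{for all }t\le T. \tag{11}$$

For the radius in (a), this gives $\|\hat\theta_{i,t}-\theta_i\|<r_{i,t}$ at all times. Then no edge inside a cluster is deleted, so $\pi\le1/T$ in case (a).

Put

$$h_1=\frac{16\beta^2}{\gamma^2},\qquad h_2=\frac{16\alpha^2(1+\ln(1+KT))}{\gamma^2},\qquad T_0=\Big\lceil\frac{16uh_1}{\lambda_x}+4uh_2\Big\rceil .$$

Then $h_1,h_2\ge8\ln T$, and $T_0=O\big(u(\lambda+d\ln T)/(\gamma^2\lambda_x)\big)$ with an absolute constant. We may assume $T_0<T$.

For each user $i$, apply Lemma 6 twice:

- to the vectors $\mathbf 1\{i_t=i\}x_{t,1}$, with $\mu=\lambda_x/(4u)$ and $h=h_1$;
- to the scalars $\mathbf 1\{i_t=i\}$, with $\mu=1/u$ and $h=h_2$.

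With probability at least $1-2T^{-6}$, every user has $\lambda_{\min}(M_{i,T_0})\ge h_1$ and $T_{i,T_0}\ge h_2$. Together with (11), this makes all errors $\|\hat\theta_{i,T_0}-\theta_i\|$ and all radii of either kind at most $\gamma/4$. By (4), no edge joins two clusters from round $T_0$ on.

Let $\mathcal F_t$ be the event that the components of $G_{t-1}$ are the true clusters and that they satisfy the inequality in (11) at time $t-1$. This event is determined before round $t$. We have shown that $\mathbb P(\mathcal F_t^c)\le1/T+\pi$ for $t>T_0$.

**Regret after recovery.** Let $w_{t,k}=\|x_{t,k}\|_{M_{V,t-1}^{-1}}$, where $V$ is the true cluster of $i_t$. On $\mathcal F_t$, Cauchy–Schwarz gives $p_t\le U_t\le1$ and $(U_t-p_t)(x_{t,k})\le2\beta w_{t,k}$. The list $X_t$ maximizes $f(\cdot,U_t)$. Telescoping the products, as in (Kveton et al. 2015),

$$R_t\le f(X_t,U_t)-f(X_t,p_t)\le2\beta\sum_{k=1}^Kw_{t,k}\prod_{l<k}\big(1-p_t(x_{t,l})\big).$$

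The last product is the conditional probability that $k\le K_t$. Therefore

$$R(T)\le T_0+1+\pi T+2\beta\,\mathbb E\sum_{t\le T}\sum_{k\le K_t}w_{t,k}. \tag{12}$$

Let $q_t=\sum_{k\le K_t}w_{t,k}^2$, so that $q_t\le K/\lambda\le1$. Since $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$, round $t$ multiplies $\det M_V$ by at least $1+q_t$. By (13) below, applied to each cluster,

$$\sum_tq_t\le2\sum_t\ln(1+q_t)\le2mdL .$$

The double sum in (12) has at most $KT$ terms. By Cauchy–Schwarz it is at most $\sqrt{2dmKTL}$, which proves both parts. $\Box$

## C. Proof of Proposition 4

All asymptotics are as $n\to\infty$, uniformly in $T\ge e^\lambda$.

**The instance.** The users are the vectors $a\in\{1,\dots,n\}^4$, all with $\theta=1$. Let $q=e^{-10}$ and $\epsilon=\frac14\sqrt{u\ln T/T}$. Note that $\epsilon$ decays faster than any power of $n$. An item equals $0$ with probability $q$, and otherwise equals $1-\epsilon$ or $1$ with equal probability.

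The first $4u\lambda$ rounds form four phases of equal length. In phase $j$, user $a$ is offered two items with probability $a_j/n$, and one item otherwise. Afterwards two items are always offered.

Here $\lambda_x\ge0.99$. The deviation $|x^2-\mathbb Ex^2|$ is at most $1$, and it exceeds $1/4$ only with probability $q$. Since $2e^{-9/16}>1$ and $q<2e^{-9}$, the tail condition holds with $\sigma^2=1/18\le\lambda_x^2/(8\ln8)$.

**All edges are deleted.** The estimates are nonnegative, so a nonzero item is shown whenever one is offered. Let $N_{a,j}$ count the rounds, up to the end of phase $j$, in which user $a$ is offered a nonzero item. It is a sum of independent Bernoulli variables, with mean

$$\lambda\sum_{h\le j}\Big(1-q+(q-q^2)\frac{a_h}n\Big).$$

By the Chernoff bound, with probability $1-o(1)$ all $4u$ counts are within $O(\sqrt{\lambda\ln n})$ of their means. With probability at least $1-4u\lambda\epsilon$, every nonzero item shown in the four phases is clicked. On these events, at the end of phase $j$,

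$$\hat\theta_a=\frac{N_{a,j}}{\lambda+N_{a,j}}+O(\epsilon),\qquad N_{a,j}=\Theta(\lambda),\qquad r_a=O\big(\sqrt{\ln n/n^3}\big).$$

Suppose $a$ and $a'$ first differ in coordinate $j$. Then $|N_{a,j}-N_{a',j}|=\Omega(\lambda/n)$, so their estimates differ by $\Omega(1/n)$. This exceeds the sum of their radii. By (4), with probability $1-o(1)$ the graph has no edges after the fourth phase.

**The regret of isolated users.** Apply Lemma 5 with $\delta=1/T$ to each user, and the Chernoff bound to the numbers of visits. With probability $1-o(1)$, for all $a$ and all $t\le T$,

$$\sqrt{M_{a,t}}\,|\hat\theta_{a,t}-1|\le\beta-\tfrac12\sqrt{2\ln T},\qquad M_{a,t}\le2T/u .$$

These inequalities give $\hat\theta_{a,t}+\beta/\sqrt{M_{a,t}}\ge1+2\epsilon$.

So at the start of each round $t>4u\lambda$, with probability $1-o(1)$, every user is isolated and has index $1$ on both nonzero item values. Independently of the past, one item of each nonzero value is offered with probability $(1-q)^2/2$. The worse one is then shown with probability $1/2$, at a loss of $\epsilon$. Hence, for large $n$,

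$$R(T)\ge(1-o(1))\,\frac{(1-q)^2}4\,\epsilon T\ge\tfrac1{20}\sqrt{uT\ln T}.\qquad\Box$$

## D. Technical Lemmas

These two lemmas are standard, and Theorem 2 uses neither. The first is due to (Abbasi-Yadkori, Pál, and Szepesvári 2011). The second uses the trace method of (Ahlswede and Winter 2002).

**Lemma 5.** *Let $V$ be a fixed pure set with vector $\theta$, and let $0<\delta<1$. With probability at least $1-\delta$, for all $t\le T$,*

$$\|\hat\theta_{V,t}-\theta\|_{M_{V,t}}<\sqrt\lambda+\tfrac12\sqrt{dL+2\ln(1/\delta)}.$$

**Proof.** Write $M=M_{V,t}$, $S=M-\lambda I$ and $W=\sum_{i\in V}W_{i,t}$. Since $\operatorname{tr}S\le KT$, the inequality of arithmetic and geometric means gives

$$\ln(\det M/\lambda^d)\le dL. \tag{13}$$

Hoeffding's lemma states that $\mathbb Ee^{a(y-\mathbb Ey)}\le e^{a^2/8}$ for $y\in[0,1]$ and real $a$. Applied to one observation at a time, it shows that $\exp(2v^\top W-\frac12v^\top Sv)$ is a supermartingale in $t$ for each $v$. Averaging over $v\sim\mathcal N(0,\lambda^{-1}I)$ gives the supermartingale

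$$(\lambda^d/\det M)^{1/2}\exp\big(2\|W\|_{M^{-1}}^2\big).$$

A nonnegative supermartingale started at $1$ stays below $1/\delta$ with probability at least $1-\delta$. On that event, (13) gives $4\|W\|_{M^{-1}}^2<dL+2\ln(1/\delta)$. Finally, $\|\hat\theta_{V,t}-\theta\|_M\le\|W\|_{M^{-1}}+\sqrt\lambda$ by (2). $\Box$

**Lemma 6.** *Let $z_t\in\mathbb R^d$ be adapted, with $\|z_t\|\le1$ and $\mathbb E_t[z_tz_t^\top]\succeq\mu I$ for some $\mu>0$. Let $Q_t=\sum_{\tau\le t}z_\tau z_\tau^\top$ and $h>0$. If $t\ge4h/\mu$, then*

$$\mathbb P(\lambda_{\min}(Q_t)\le h)\le de^{-h}.$$

**Proof.** The Golden–Thompson inequality states that $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ for symmetric matrices $B,B'$. Also $e^{-zz^\top}\preceq I-\frac12zz^\top$ when $\|z\|\le1$. Hence

$$\mathbb E_t\operatorname{tr}e^{-Q_t}\le(1-\mu/2)\operatorname{tr}e^{-Q_{t-1}}.$$

Iterating gives $\mathbb E\operatorname{tr}e^{-Q_t}\le de^{-\mu t/2}\le de^{-2h}$. If $\lambda_{\min}(Q_t)\le h$, this trace is at least $e^{-h}$, so Markov's inequality gives the claim. $\Box$
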